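# Restricted Isometry for a Mixture of Factor Analyzers Using the Parallelogram Law: A Proof Without Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Silva, Paisley, Wang, Dunson and Carin bounded the number of random measurements needed for a restricted isometry property (RIP) on the signals of a low-rank mixture model, assuming only that the measurement matrix concentrates on each fixed vector. The usual proofs of such bounds discretize a sphere. We give a short proof that uses only the parallelogram law and Markov's inequality. It also lowers the term $(d+1)\log(12/\delta)$ in the bound to $(d+1)\log 3$, and the distortion from $\delta$ to $3\delta/4$. The published statement tacitly equates the norm of a signal with that of its coefficients, and is false without some such normalization. We prove it for every dictionary in the signal norm, and exactly as printed when the blocks are orthonormal or nearly so.**

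***Index Terms*—Block-sparsity, compressive sensing, concentration inequality, mixture of factor analyzers, parallelogram law, restricted isometry property.**

## I. Introduction

Guarantees in compressive sensing (CS) often begin with a random matrix that is unlikely to distort the length of any one fixed vector. They conclude that the matrix is unlikely to distort any vector of an infinite signal set [1]. For a noise-free mixture of factor analyzers (MFA) with $T$ components and $d$ factors per component, this set lies in a union of $T$ subspaces of dimension at most $d+1$. Chen *et al.* [2, Theorem 2] gave an explicit number of measurements for a restricted isometry property (RIP) on that union. This is the main theorem proved in their paper, and it is our subject. (Their other bound, on separated Gaussians, is adapted from work of Dasgupta, to which they refer for the proof. We do not treat it.)

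The difficulty lies in passing from one vector to a whole subspace. The proof in [2] follows [1] and [3]: it applies a union bound on a net of the unit sphere, and cites [1] for the extension from the net to the sphere. The simplest version of this argument known to us applies a $1/4$-net to a quadratic form; see [4, Lemmas 5.2 and 5.4, Proposition 5.66] and compare [5, Ch. 9]. Nets remain the standard route in recent accounts [6]. Singular-value estimates can replace them for Gaussian matrices [7], but such estimates need more than the hypothesis of [2].

Our starting point is that the second difference of a quadratic form with step $\boldsymbol v$ is the same at every base point $\boldsymbol x$. If the matrix distorts $\boldsymbol v$, it must therefore distort one of $\boldsymbol x-\boldsymbol v$, $\boldsymbol x$, $\boldsymbol x+\boldsymbol v$, for *every* short vector $\boldsymbol x$. One distorted vector thus forces a large volume of distorted vectors. The expected volume is small, so this is unlikely.

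Both ingredients have precedents. Recovering a value from values at translated points underlies the self-correction of Blum, Luby and Rubinfeld [8], as well as proofs of the uniform boundedness theorem. Sokal's proof [9], which compares a linear map at $\boldsymbol x+\boldsymbol v$ and $\boldsymbol x-\boldsymbol v$, is especially close. Controlling a maximum through an average over test vectors appears in randomized norm estimation [10], in moment methods [11], [12], and in PAC-Bayesian matrix bounds [13], [14]. We are not aware of an earlier derivation of the RIP by the three-point argument given here.

This paper makes two contributions.

- We give a self-contained proof of the bound, with better constants, for every measurement ensemble allowed in [2].
- We identify the normalization that the published statement needs, and show what its coherence hypothesis does and does not provide.

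Section II fixes notation and recalls the statement in [2]. Section III contains the theorem, its proof and a comparison with the net argument, and Section IV concludes. The Appendix gives the counterexample that makes a normalization necessary.

## II. Compressive Sensing With a Block Dictionary

### A. Signals and Measurements

Let $\boldsymbol\Psi=[\boldsymbol\Psi[1]\ \cdots\ \boldsymbol\Psi[T]]\in\mathbb R^{N\times(d+1)T}$ be a fixed dictionary whose blocks have $d+1$ columns each. In an MFA, block $t$ holds the normalized mean and the factor loadings of component $t$. Given a random matrix $\boldsymbol\Phi\in\mathbb R^{m\times N}$, put
$$\boldsymbol A=\sqrt{N/m}\,\boldsymbol\Phi,\qquad \boldsymbol U=\boldsymbol A\boldsymbol\Psi .$$
Vector norms are Euclidean, and matrix norms are spectral.

*a) Block-sparsity:* A coefficient vector $\boldsymbol\theta\in\mathbb R^{(d+1)T}$ is *block 1-sparse* if it is supported on one block.

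*b) Coherence:* For a dictionary with unit columns and $T\ge2$, the block-coherence is
$$\mu_B=\frac1{d+1}\max_{l\ne t}\big\|\boldsymbol\Psi[t]^\top\boldsymbol\Psi[l]\big\|.$$
The subcoherence $\nu$ is the largest absolute inner product between distinct columns of the same block.

*c) Concentration:* As in [2, (23)], our only assumption on $\boldsymbol\Phi$ is that, for each fixed $\boldsymbol x\ne\boldsymbol 0$ and $\epsilon\in(0,1)$,
$$\Pr\Big(\big|\|\boldsymbol{Ax}\|^2-\|\boldsymbol x\|^2\big|\ge\epsilon\|\boldsymbol x\|^2\Big)\le 2e^{-mC_0(\epsilon)},\tag{1}$$
where $C_0(\epsilon)>0$.

### B. The Published Bound

Fix $\delta\in(0,1)$ and $\tau>0$. Theorem 2 of [2] assumes $d<(\mu_B^{-1}-1)/(1+\nu/\mu_B)$, which rearranges to
$$\kappa:=(d+1)\mu_B+d\nu<1.\tag{2}$$
It asserts that if
$$m\ge\frac{\log(2T)+(d+1)\log(12/\delta)+\tau}{C_0(\delta/2)},\tag{3}$$
then, with probability at least $1-e^{-\tau}$, all block 1-sparse $\boldsymbol\theta$ satisfy
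$$(1-\delta)\|\boldsymbol\theta\|^2\le\|\boldsymbol{U\theta}\|^2\le(1+\delta)\|\boldsymbol\theta\|^2.\tag{4}$$

Inequality (1) compares $\|\boldsymbol{U\theta}\|$ with $\|\boldsymbol{\Psi\theta}\|$. The proof in [2] replaces the latter by $\|\boldsymbol\theta\|$ just after its equation (26). The two agree once each block has been orthonormalized, a step that [2, Section IV] mentions but does not require. Under (2) alone, (4) can fail, as the Appendix shows. We therefore state the result in terms of $\|\boldsymbol{\Psi\theta}\|$, which covers every dictionary.

## III. Bounds on the Number of Measurements

### A. Restricted Isometry Result

**Theorem 1:** *Let $\boldsymbol\Psi\in\mathbb R^{N\times(d+1)T}$ be any dictionary, let $\boldsymbol\Phi$ satisfy (1), and let $\delta\in(0,1)$ and $\tau>0$. If*
$$m\ge\frac{\log(2T)+(d+1)\log 3+\tau}{C_0(\delta/2)},\tag{5}$$
*then, with probability at least $1-e^{-\tau}$, all block 1-sparse $\boldsymbol\theta$ simultaneously satisfy*
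$$\big|\|\boldsymbol{U\theta}\|^2-\|\boldsymbol{\Psi\theta}\|^2\big|\le\tfrac34\delta\,\|\boldsymbol{\Psi\theta}\|^2.\tag{6}$$

Condition (3) implies (5), and for orthonormal blocks (6) implies (4). Theorem 1 therefore contains the normalized form of [2, Theorem 2], and it does not need (2).

### B. Proof of Theorem 1

Put $\epsilon=\delta/2$ and $Q(\boldsymbol x)=\|\boldsymbol{Ax}\|^2-\|\boldsymbol x\|^2$. Let $V$ be the column span of one block, which we may assume is nonzero. Scale Lebesgue measure on $V$ so that its open unit ball $B$ has volume 1. Then $3B$ has volume at most $3^{d+1}$. By (1) and Fubini's theorem, the random set
$$W=\{\boldsymbol x\in3B:\ |Q(\boldsymbol x)|>\epsilon\|\boldsymbol x\|^2\}$$
satisfies
$$\mathbb E\operatorname{vol}(W)=\int_{3B}\Pr(\boldsymbol x\in W)\,d\boldsymbol x\le 3^{d+1}\cdot2e^{-mC_0(\epsilon)}.\tag{7}$$

Suppose that (6) fails on this block. After rescaling, some $\boldsymbol v\in V$ has $\|\boldsymbol v\|=2$ and $|Q(\boldsymbol v)|>6\epsilon$. For each $\boldsymbol x\in B$, the three points $\boldsymbol x-\boldsymbol v$, $\boldsymbol x$, $\boldsymbol x+\boldsymbol v$ lie in $3B$. At least one of them lies in $W$, since otherwise the parallelogram law would give
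$$\begin{aligned}
2|Q(\boldsymbol v)|&=|Q(\boldsymbol x+\boldsymbol v)+Q(\boldsymbol x-\boldsymbol v)-2Q(\boldsymbol x)|\\
&\le\epsilon\big(\|\boldsymbol x+\boldsymbol v\|^2+\|\boldsymbol x-\boldsymbol v\|^2+2\|\boldsymbol x\|^2\big)\\
&=\epsilon\big(4\|\boldsymbol x\|^2+2\|\boldsymbol v\|^2\big)\le12\epsilon .
\end{aligned}\tag{8}$$
The balls $B-\boldsymbol v$, $B$, $B+\boldsymbol v$ are disjoint, so
$$\operatorname{vol}(W)\ge\int_B\big[\mathbf 1_W(\boldsymbol x-\boldsymbol v)+\mathbf 1_W(\boldsymbol x)+\mathbf 1_W(\boldsymbol x+\boldsymbol v)\big]\,d\boldsymbol x\ge1.$$

By Markov's inequality, the event $\operatorname{vol}(W)\ge1$ has probability at most the right side of (7). Summing over the $T$ blocks, (6) fails with probability at most $2T\,3^{d+1}e^{-mC_0(\delta/2)}$. By (5), this is at most $e^{-\tau}$. ∎

### C. Coherence Results

The proof of the theorem is complete. The two corollaries below relate it to the coherence parameters of [2]. Assume that $\boldsymbol\Psi$ has unit columns. For every block $t$ and every $\boldsymbol a\in\mathbb R^{d+1}$,
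$$\big|\|\boldsymbol\Psi[t]\boldsymbol a\|^2-\|\boldsymbol a\|^2\big|\le\nu\sum_{i\ne j}|a_ia_j|\le d\nu\|\boldsymbol a\|^2.\tag{9}$$
The distortions of the dictionary and of the measurements then combine in the manner found by Rauhut, Schnass and Vandergheynst [15, Theorem 2.2].

**Corollary 1:** *On the event of Theorem 1, all block 1-sparse $\boldsymbol\theta$ satisfy*
$$\big|\|\boldsymbol{U\theta}\|^2-\|\boldsymbol\theta\|^2\big|\le\big(d\nu+\tfrac34\delta(1+d\nu)\big)\|\boldsymbol\theta\|^2.\tag{10}$$
*In particular, (4) holds as printed if $d\nu\le\delta/7$.*

*Proof:* Add (6) and (9), and use $\|\boldsymbol{\Psi\theta}\|^2\le(1+d\nu)\|\boldsymbol\theta\|^2$. If $d\nu\le\delta/7$, the constant in (10) is at most $\frac17\delta+\frac34\cdot\frac87\delta=\delta$. ∎

The Appendix gives a counterexample to (4) for every value $d\nu\in(\delta,1)$. The condition on $d\nu$ is thus optimal up to the factor 7.

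In [2], hypothesis (2) is imposed with recovery in mind. Recovery concerns differences of signals, which may occupy two blocks. The smaller constant in (5) leaves enough room to handle these within the original budget (3).

**Corollary 2:** *Assume (1)–(3), with $T\ge2$, and fix a block $t$. With probability at least $1-e^{-\tau}$,*
$$\|\boldsymbol U(\boldsymbol\theta-\boldsymbol\theta')\|^2\ge(1-\delta)(1-\kappa)\|\boldsymbol\theta-\boldsymbol\theta'\|^2\tag{11}$$
*for all $\boldsymbol\theta$ supported on block $t$ and all block 1-sparse $\boldsymbol\theta'$.*

*Proof:* Apply Theorem 1 to the $T-1$ double blocks $[\boldsymbol\Psi[t]\ \boldsymbol\Psi[l]]$, $l\ne t$. Condition (3) suffices for this because $3^2<12/\delta$. The vector $\boldsymbol h=\boldsymbol\theta-\boldsymbol\theta'$ is supported on one such double block, so $\|\boldsymbol{Uh}\|^2\ge(1-\delta)\|\boldsymbol{\Psi h}\|^2$. If $\boldsymbol a,\boldsymbol b$ are its two parts, then (9) and the definition of $\mu_B$ give
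$$\|\boldsymbol{\Psi h}\|^2\ge(1-d\nu)\|\boldsymbol h\|^2-2(d+1)\mu_B\|\boldsymbol a\|\|\boldsymbol b\|\ge(1-\kappa)\|\boldsymbol h\|^2.\qquad∎$$

A signal drawn from the mixture independently of $\boldsymbol\Phi$ is therefore determined by its measurements, uniquely and stably, with probability at least $1-e^{-\tau}$.

### D. Discussion on the Simplicity of the Proof

Written out in full, the $1/4$-net proof [4] takes four steps in addition to its union bound. On a subspace of dimension $k$, these are:

1. Choose a maximal separated subset of the sphere and show that it is a net.
2. Bound its size by $9^k$ through a packing argument.
3. Identify the maximum of $|Q|$ on the sphere with the norm of a symmetric matrix, and use that norm to bound the error made in moving to a net point.
4. Solve the resulting inequality, in which the unknown norm appears on both sides.

In Section III-B, the first-moment bound (7) takes the place of the union bound. The four steps are replaced by the computation (8) and the disjointness of three explicit balls. Both proofs use the scaling of volume. Ours needs no net, no extremal vector and no matrix norm, and it has no approximation error to control. Any vector violating (6) can serve as $\boldsymbol v$. Its dependence on $\boldsymbol\Phi$ is harmless, because $W$ is defined without reference to it.

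The constants also improve. Each row below uses (1) at $\epsilon=\delta/2$, on one subspace of dimension $k$.

| Argument | Factor multiplying $2e^{-mC_0(\delta/2)}$ | Distortion |
|---|---|---|
| $\delta/4$-net, as stated in [2] | $(12/\delta)^k$ | $\delta$ |
| $1/4$-net [4] | $9^k$ | $\delta$ |
| Section III-B | $3^k$ | $3\delta/4$ |

Finally, [2, Section VI] conjectures that $d+1$ can be lowered to $d$ in the bound. For (3) and $d\ge1$ this follows from Theorem 1, since $3^{d+1}\le9^d<(12/\delta)^d$. The gain comes from the constants, and does not use the fact that the coefficient of the mean is known.

## IV. Conclusion

If a linear map distorts one vector of a $k$-dimensional subspace, it distorts at least a $3^{-k}$ fraction of a ball in that subspace by two thirds as much. This consequence of the parallelogram law, together with Markov's inequality, proves the measurement bound for low-rank mixtures with smaller constants. Coherence enters only when lengths of signals are converted into lengths of coefficient vectors.

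## Appendix

We show that (1)–(3) alone do not yield (4) with the asserted probability. Let $d\ge1$, $T\ge2$ and $\delta<d\nu<1$. Choose $\mu\in(0,\nu]$ with $(d+1)\mu+d\nu<1$. Let $\boldsymbol J$ be the all-ones matrix of order $(d+1)T$, and let $\boldsymbol D$ be block diagonal with $T$ all-ones blocks of order $d+1$. The matrix
$$\boldsymbol G=(1-\nu)\boldsymbol I+(\nu-\mu)\boldsymbol D+\mu\boldsymbol J$$
is positive definite. For any $N\ge(d+1)T$, it therefore equals $\boldsymbol\Psi^\top\boldsymbol\Psi$ for some $\boldsymbol\Psi\in\mathbb R^{N\times(d+1)T}$. This dictionary has linearly independent unit columns, subcoherence $\nu$ and block-coherence $\mu$, so it satisfies (2). One instance is $d=1$, $\nu=1/2$, $\mu=1/10$, $\delta=1/4$.

Let $\boldsymbol\theta$ equal 1 on one block and 0 elsewhere. Then $\|\boldsymbol{\Psi\theta}\|^2=(1+d\nu)\|\boldsymbol\theta\|^2$. Applying (1) to $\boldsymbol{\Psi\theta}$ with $\epsilon=1-(1+\delta)/(1+d\nu)\in(0,1)$ gives
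$$\Pr\big(\|\boldsymbol{U\theta}\|^2>(1+\delta)\|\boldsymbol\theta\|^2\big)\ge1-2e^{-mC_0(\epsilon)}.$$
Take Gaussian measurements, for which $C_0$ does not depend on $m$ or $N$. As $m$ grows, (3) holds, while (4) fails with probability tending to 1.
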